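# A SHARP THRESHOLD FOR TESTING INDEPENDENCE OF UNORDERED POINTS ALONG A NOISY GEODESIC OF A HYPERBOLIC SURFACE

Claude

*Autonomous unpublished manuscript*

On a closed oriented hyperbolic surface, we follow the geodesic flow from a uniform initial state and record the position every $T$ units of time. Before and after each step, the state undergoes an independent smooth random error of size $\epsilon$. We ask whether the unordered set of $n$ recorded points can be told from an i.i.d. uniform sample. For $\epsilon=n^{-\alpha}$ and $T=\beta\log n$, with $\alpha,\beta>0$, we prove that the total variation distance between the two tends to $0$ if $\beta>\max(\alpha,2\alpha-1)$, and to $1$ if $\beta<\max(\alpha,2\alpha-1)$. The threshold is the same for all surfaces. Below it, explicit tests are consistent. Above it, no test based on the empirical measure has nontrivial asymptotic power, although the ordered sample remains asymptotically singular with respect to an i.i.d. sample as long as $\beta<2\alpha$. The proof rests on a general criterion for hidden Markov chains and on mixing estimates for the geodesic flow at the scale of the noise.

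## 1. Introduction.

1.1. *Testing samples produced by a dynamical system.* Brécheteau (2025) asks how to test, from its empirical measure, that a sample on a compact homogeneous space is both uniform and independent. She builds tests from distance-to-measure (DTM) signatures, and proposes to use them to validate samplers based on dynamical systems. Her reference for such systems is the work of Ratner (1987) on geodesic and horocycle flows, and the Bolza surface is among her examples. Her power guarantees concern alternatives whose signatures are separated from the null ones. They leave open the question behind the proposal: when does a dynamical system produce a point set that passes every test?

Known results for hyperbolic surfaces concern other features of an orbit. Golubev and Kamber (2019) and Bordenave and Mathien (2025) prove cutoff for the law of a single position. Athreya, Lalley, Sapir and Wroten (2017) show that a long random geodesic looks locally like a Poisson line process. We need the joint law of all $n$ points, at all scales.

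On the statistical side, Hutter (2022) tests independence of exchangeable data through repeated values. The closest work to ours is that of Han and Niles-Weed (2024), sharpened by Liang and Han (2025). They bound the $\chi^2$-divergence between a randomly permuted sample of *independent*, non-identically distributed points and an i.i.d. sample. Our points are strongly dependent: when $\beta<2\alpha$, the state at one step confines the next point to a set of vanishing area. There is also an analogy with tight Hamilton cycles in random hypergraphs, which appear at edge probability of order $1/n$ (Dudek and Frieze, 2013). Here, however, only the vertices are random, and the geometry dictates the edges.

1.2. *The geodesic sampler at finite precision.* Let $\mathscr X=\Gamma\backslash\mathbb H^2$ be a closed, connected, oriented surface of curvature $-1$, with normalised area $\mu_0$. Its unit tangent bundle is $\mathscr Y=\Gamma\backslash\mathrm{PSL}_2(\mathbb R)$, with Liouville probability measure $\tilde\mu$ and projection $\pi:\mathscr Y\to\mathscr X$. The geodesic flow is $y\mapsto ya_t$, where $a_t=\mathrm{diag}(e^{t/2},e^{-t/2})$.

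An exact orbit depends on three real parameters, so the question only makes sense at finite precision. We model the errors made in reading and writing the state by random perturbations.

DEFINITION 1.1. *Let $(\xi_i)$, $(\xi_i')$ be i.i.d. elements of $\mathfrak{sl}_2(\mathbb R)$ with a fixed smooth, compactly supported density, independent of $Y_1\sim\tilde\mu$. The geodesic sampler with step $T$ and precision $\epsilon$ is*
$$Y_{i+1}=Y_i\exp(\epsilon\xi_i)\,a_T\exp(\epsilon\xi_i'),\qquad X_i=\pi(Y_i).$$

Each $X_i$ has law $\mu_0$. We write $\mathrm{TV}_n$ for the total variation distance between the law of $\frac1n\sum_{i=1}^n\delta_{X_i}$ and the law of the empirical measure of $n$ i.i.d. points from $\mu_0$. Throughout,
$$\epsilon=n^{-\alpha},\qquad T=\beta\log n,\qquad \alpha,\beta>0\text{ fixed}.$$

1.3. *Contributions and organisation of the paper.* Our main result is the following.

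THEOREM 1.1. *For the sampler of Definition 1.1, let $\beta^*=\max(\alpha,2\alpha-1)$.*

1. *If $\beta>\beta^*$, there is $c>0$ such that $\mathrm{TV}_n\le n^{-c}$ for $n$ large.*
2. *If $\beta<\beta^*$, then $\mathrm{TV}_n\to1$.*

Thus the critical step is, to first order,
$$T^*=\max\Big(\log\frac1\epsilon,\ \log\frac1{n\epsilon^2}\Big).$$
The first term comes from counting pairs of points joined by a geodesic of length $T\pm\epsilon$. The second compares the volume of the possible orbits with the $n!$ orderings of the sample. The theorem says that there is no other obstruction. In particular, the spectral gap of the surface plays no role in $T^*$, and at a given precision $T^*$ is nonincreasing in the sample size.

Section 2 gives the criterion for hidden Markov chains, and Section 3 states the estimates that verify it for the sampler. Together they give part 1. Section 4 defines the tests that give part 2 and draws consequences. Proofs are gathered in Section S.

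## 2. Unordered samples of hidden Markov chains.

2.1. *Generalities.* In this section, $\pi:(\mathscr Y,\tilde\mu)\to(\mathscr X,\mu_0)$ is any measure-preserving map between standard probability spaces, with conditional measures $\tilde\mu_x$ on its fibres. We set
$$\|F\|_*=\sup_x\|F\|_{L^2(\tilde\mu_x)}.$$
A function $\phi$ on $\mathscr X$ is identified with $\phi\circ\pi$, and with multiplication by $\phi\circ\pi$. All densities are taken with respect to products of $\mu_0$ and $\tilde\mu$.

Let $(Y_i)$ be a stationary Markov chain with law $\tilde\mu$ and transition operator $P$, and let $X_i=\pi(Y_i)$. Put $K=P-\Pi$, where $\Pi F=\int F\,\mathrm d\tilde\mu$.

THEOREM 2.1. *Let $L\ge1$ and $\delta\in(0,1/2]$. Assume that the following hold for the chain and for its time reversal, for all $F$ on $\mathscr Y$ and $\phi$ on $\mathscr X$.*

- (A0) *$P=P'P''$, where $P',P''$ are doubly stochastic kernels with densities at most $n^L$.*
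- (A1) $\|PF\|_*^2\le n^{1-\delta}\|F\|_2^2$.
- (A2) $\|K^2F\|_*\le n^{-\delta}\|F\|_2$.
- (A3) $\|K\phi\|_*\le n^{-\delta}\|\phi\|_2$.
- (A4) $\|K\phi K\|_{L^2\to L^2}\le n^{-\delta}\|\phi\|_\infty$.

*Then $\mathrm{TV}_n\le Cn^{-c}$, where $C,c>0$ depend only on $L$ and $\delta$.*

Assumption (A1) allows the law of $X_{i+1}$ given $Y_i$ to live on a set of measure $n^{-1+\delta}$. The ordered sample may therefore be very far from independent.

By (A0) and (A2), the kernel of $K^{g+2}$ is bounded by $n^{2L-\delta\lfloor g/2\rfloor}$. Hence there is an integer $g_0$, independent of $n$, with
$$|P^g(y,y')-1|\le n^{-3}\qquad\text{for all }g\ge g_0.\tag{2.1}$$

2.2. *Cutting the sample into pieces.* For a function $b$ on $\mathscr X^k$, let $b^\circ$ be obtained by centring $b$ in each variable. For a partition $\mathcal P$ of $[k]=\{1,\dots,k\}$, let
$$\|b\|_{\mathcal P}=\sup\Big\{\int b\prod_{B\in\mathcal P}f_B(x_B)\,\mathrm d\mu_0^{\otimes k}:\ \|f_B\|_2\le1\Big\}.$$
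Centring does not increase these norms, and multiplies the $L^1$ norm by at most $2^k$.

DEFINITION 2.1. *For $1\le m\le n$,*
$$N_m(b)=\inf_{b=b'+b''}\Big\{\|b''\|_1+n^{-k/2}\sum_{\mathcal P}m^{|\mathcal P|/2}\|b'\|_{\mathcal P}\Big\}.$$

This quantity is the cost of one piece among $m$. The decomposition may depend on $m$, which is essential below. Let $\mathrm{Sym}_n$ denote the average over permutations of $n$ variables.

PROPOSITION 2.1. *If $b_1,\dots,b_m$ are centred in each variable, have orders $k_j\le k$, and $\sum k_j\le n$, then*
$$\|\mathrm{Sym}_n(b_1\otimes\dots\otimes b_m\otimes1)\|_1\le C_k^m\prod_jN_m(b_j).$$

The next two propositions assume (A0)–(A4). For a set $S$ of $k$ times, $p_S$ is the density of $(X_t)_{t\in S}$. The constants $C$ depend only on $k,L,\delta$.

PROPOSITION 2.2 (Short pieces). *If $\gamma>0$, $m\le n^{1-\gamma}$ and $\eta=\min(\gamma,\delta)/4$, then $N_m(p_S^\circ)\le C\frac mn\,n^{-\eta}$.*

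PROPOSITION 2.3 (Long pieces). *There is an integer $\ell=\ell(L,\delta)$ with the following property. Let $|S|=k\ge\ell$, and let $0\le\omega\le n^{2L}$ be a function of $(Y_{\min S},Y_{\max S})$. The density $p_{S,\omega}$ of $(X_t)_{t\in S}$ under the measure $\omega\,\mathrm d\mathbb P$ satisfies $N_n(p_{S,\omega}^\circ)\le Cn^{-3}$.*

These propositions are proved in Sections S.1 to S.4, and Theorem 2.1 in Section S.5. Expanding the permuted density into centred terms, and representing their norms by Gaussian variables, are ideas used by Han and Niles-Weed (2024). We combine them with truncation and with the moment bounds of Latała (2006).

## 3. Mixing at the scale of the noise.

We return to the geodesic sampler, and set
$$u=\epsilon^{-2}e^{-T}=n^{2\alpha-\beta},\qquad\theta=\epsilon^{-1}e^{-T}=n^{\alpha-\beta}.$$

PROPOSITION 3.1. *For $n$ large, the following hold for the sampler and for its time reversal.*

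1. *For all $\alpha,\beta>0$, (A0) and (2.1) hold with some $L$ and $g_0$ independent of $n$.*
2. *If $\beta>\alpha$, then (A2), (A3) and (A4) hold for some $\delta>0$, and*
$$\|PF\|_*^2\le n^{o(1)}\max(1,u)\|F\|_2^2.$$

The proof occupies Sections S.6 to S.8. If also $\beta>2\alpha-1$, the last bound gives (A1). Theorem 2.1 then yields part 1 of Theorem 1.1.

## 4. Statistical tests against the geodesic sampler.

4.1. *Two consistent tests.* Call $(x_1,\dots,x_n)$ an *$(\epsilon,T)$-tour* if these points are the successive vertices of a broken geodesic with segment lengths in $[T-\epsilon,T+\epsilon]$ and turning angles at most $\epsilon$.

In $\mathbb H^2$, moving the endpoints of a segment of length at least $1$ by $O(\epsilon)$ changes its length and its two unit end vectors by $O(\epsilon)$, uniformly in the length. So the sampler always outputs a $(C_0\epsilon,T)$-tour, where $C_0$ is proportional to the radius of the support of $\xi_1$.

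The *tour test* rejects when some ordering of the sample is a $(C_0\epsilon,T)$-tour.

PROPOSITION 4.1. *For every fixed $C_0$, the set of $(C_0\epsilon,T)$-tours has $\mu_0^{\otimes n}$-measure at most $\epsilon^{-1}(Cu)^{n-1}$. If $\beta<2\alpha-1$, both errors of the tour test tend to $0$.*

Next, let $\chi\ge0$ be smooth, compactly supported, and equal to $1$ on $[-C_0,C_0]$. Set
$$\mathcal N(x,x')=\sum_{\mathfrak c}\chi\Big(\frac{\mathrm{length}(\mathfrak c)-T}{\epsilon}\Big),$$
the sum being over geodesic arcs from $x$ to $x'$. By unfolding, $\bar{\mathcal N}=\int\mathcal N(x,x')\,\mathrm d\mu_0(x')$ is independent of $x$ and of order $\epsilon e^T$. The *pair test* rejects when
$$\sum_{i<j}\big(\mathcal N(X_i,X_j)-\bar{\mathcal N}\big)>n/2.$$

PROPOSITION 4.2. *If $\beta<\alpha$, both errors of the pair test tend to $0$.*

Both propositions are proved in Section S.9. They give part 2 of Theorem 1.1.

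4.2. *Consequences.*

COROLLARY 4.1. *Let $\beta>\beta^*$. For $n$ large, the power against the sampler of any test based on the empirical measure exceeds its type I error by at most $n^{-c}$. If moreover $\beta<2\alpha$, the total variation distance between the law of $(X_1,\dots,X_n)$ and $\mu_0^{\otimes n}$ tends to $1$.*

The first assertion is Theorem 1.1. It covers both families of DTM tests, with any number of neighbours and any aggregation rule. The second follows from Proposition 4.1, since $u\to0$ polynomially. The interval $(\beta^*,2\alpha)$ is never empty.

COROLLARY 4.2. *The probability that $n$ i.i.d. uniform points of $\mathscr X$ can be ordered into an $(\epsilon,T)$-tour tends to $1$ if $\beta>\beta^*$, and to $0$ if $\beta<2\alpha-1$. For $\alpha\ge1$, the threshold for this property is thus $\beta=2\alpha-1$.*

For the first assertion, apply Theorem 1.1 with a noise of support so small that $C_0\le1$. The second is Proposition 4.1.

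## 5. Conclusions and Perspectives.

We have found, to first order, the step at which the noisy geodesic flow of a closed hyperbolic surface produces an i.i.d. uniform point set. We do not treat the critical case $\beta=\beta^*$, deterministic rounding, or an exact orbit with noise in the observations only.

The tour test, as defined, searches over all orderings. Whether a polynomial-time test exists in the range $\alpha<\beta<2\alpha-1$ is a natural question. Another is the value of the threshold in higher dimension or in variable curvature. Theorem 2.1 uses no geometry and may serve there too.

## S. Proofs.

S.1. *Proof of Proposition 2.1.* Let $I_k$ be the multiple Wiener integral over $L^2(\mu_0)$. We use two standard facts (Janson, 1997). First, $\mathbb EI_d(b)^2=d!\|\mathrm{Sym}_db\|_2^2$. Second, the projection of $\prod_jI_{k_j}(b_j)$ on the chaos of order $d=\sum k_j$ is $I_d(\otimes_jb_j)$.

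We also use Theorem 1 of Latała (2006): for $q\ge2$,
$$\|I_k(b)\|_q\le C_k\sum_{\mathcal P}q^{|\mathcal P|/2}\|b\|_{\mathcal P}.\tag{S.1}$$
It is stated there for finite decoupled chaoses. Conditioning the $k$ independent Gaussian families on their normalised sum gives $k^{-k/2}I_k(b)$, so (S.1) follows by Jensen's inequality and approximation.

Decompose $b_j=b_j'+b_j''$. At the cost of a factor $2^k$ for each $j$, both parts may be taken centred. Expand the tensor product, and consider the term that contains $b_j''$ exactly for $j\in E$. Let $s=\sum_{j\in E}k_j$ and $d=\sum_{j\notin E}k_j$.

Symmetrise first in the $n-s$ variables that do not appear in the factors $b_j''$. Since $\mathrm{Sym}_n$ contracts $L^1$, the term has norm at most
$$\prod_{j\in E}\|b_j''\|_1\ \big\|\mathrm{Sym}_{n-s}(\otimes_{j\notin E}b_j'\otimes1)\big\|_2.$$
Centred functions of different sets of variables are orthogonal. The square of the last norm therefore equals
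$$\frac{\mathbb EI_d(\otimes_{j\notin E}b_j')^2}{(n-s)_d}\le\frac{\prod_{j\notin E}\|I_{k_j}(b_j')\|_{2m}^2}{(n-s)_d},$$
where $(\cdot)_d$ is the falling factorial and we used Hölder's inequality. Now $n^s(n-s)_d\ge(n)_{s+d}\ge(n/e)^{s+d}$, so $1/(n-s)_d\le e^{km}n^{-d}$. Apply (S.1) and sum over $E$. ∎

S.2. *Density bounds.* In Sections S.2 to S.4 we relabel the times of $S$ as $1,\dots,k$. Each transition is then some $P^g$ with $g\ge1$. The bounds (A1)–(A4) persist when the powers of $P$ and $K$ are increased. Put $w=n^{1-\delta}$, and for $I\subset[k]$ let $e(I)=\#\{i:\ i,i+1\in I\}$.

Suppose that a kernel $Q$ satisfies $\|QF\|_*\le a\|F\|_2$. For a function $\rho(z,y)$, define
$$\rho'(z,x,y')=\int\rho(z,y)Q(y,y')\,\mathrm d\tilde\mu_x(y).$$
This operation records the current observation and makes one step. By duality,
$$\|\rho'\|_2\le a\|\rho\|_2.\tag{S.2}$$
We may take $a^2=w$ for any $P^g$, and $a=2$ when $g\ge2$. Let $q_i$ be the density of $(Y_i,X_{i+1},\dots,X_k)$. Iterating (S.2), forwards or backwards, gives
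$$\|p_I\|_2^2\le4^kw^{e(I)},\qquad\|q_i\|_2^2\le w^{k-i}.\tag{S.3}$$

Next, for $i\ge2$ and $f\in L^2(\mu_0^{\otimes i})$,
$$\big\|\mathbb E[f(X_1,\dots,X_i)\mid Y_i]\big\|_2\le2w^{(i-2)/2}\|f\|_2.\tag{S.4}$$
Indeed, let $f_t(y;x_{>t})=\mathbb E[f(X_1,\dots,X_t,x_{>t})\mid Y_t=y]$. Then
$$f_{t+1}(y;x_{>t+1})=\big[(P^g)^*f_t(\,\cdot\,;\pi y,x_{>t+1})\big](y).$$
Integrating fibre by fibre, (A1) gives $\|f_{t+1}\|_2^2\le w\|f_t\|_2^2$. Since $f_1$ depends on $y$ only through $\pi y$, (A3) gives the better bound $\|f_2\|_2\le2\|f\|_2$ at the first step.

Finally, a partition $\mathcal P$ with $j$ blocks has a union of blocks $I$ such that
$$e(I)+e(I^c)\le k-j.\tag{S.5}$$
To see this, colour the blocks with two colours, in the order of their first elements. Give a block starting at $i>1$ the colour opposite to that of $i-1$. At least $j-1$ of the $k-1$ adjacent pairs then have two colours.

S.3. *Proof of Proposition 2.2.* If $k=1$, then $p_S^\circ=0$. If $k=2$, (A3) gives $\|p_S^\circ\|_2\le n^{-\delta}$, which suffices.

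Let $k\ge3$ and $\Lambda=(n/m)n^\eta$. Let $G$ be the event that $p_I(X_I)\le\Lambda w^{e(I)}$ for all $I$ and $q_i(Y_i,X_{>i})\le\Lambda w^{k-i}$ for all $i$. Let $b'$ and $b''$ be the densities of $(X_1,\dots,X_k)$ on $G$ and on $G^c$. By (S.3) and Markov's inequality, $\|b''\|_1\le C/\Lambda$.

It remains to bound $\tau=m^{j/2}n^{-k/2}\|b'\|_{\mathcal P}$ for a partition with $j$ blocks. As $b'\ge0$, we may use test functions $f_B\ge0$.

*Case $j\le2$.* By (S.4), $\|b'\|_{\mathcal P}\le\|p_S\|_2\le2w^{(k-2)/2}$. Hence $\tau\le2(m/n)n^{-\delta/2}$.

*Case $j=k\in\{3,4\}$.* Condition the first two factors on $Y_2$ and the remaining ones on $Y_3$. By (S.4) and its time reversal, $\|b'\|_{\mathcal P}\le4$. Hence $\tau\le4(m/n)n^{-\gamma/2}$.

*Case $j=3<k$.* Let $i\ge3$ be the first index such that $[i]$ meets all three blocks. Let $\tilde f_B$ be the $L^2$ norm of $f_B$ in its variables of index larger than $i$. The Cauchy–Schwarz inequality and the bound on $q_i$ give
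$$\mathbb E\Big[1_G\prod_Bf_B\ \Big|\ Y_1,\dots,Y_i\Big]\le(\Lambda w^{k-i})^{1/2}\prod_B\tilde f_B.$$
The last product has the form $f(X_1,\dots,X_{i-1})\phi(X_i)$, with $\|f\|_2,\|\phi\|_2\le1$. By (S.4), its mean is at most $2w^{(i-3)/2}$. So $\|b'\|_{\mathcal P}\le2\Lambda^{1/2}w^{(k-3)/2}$, and $\tau\le2(m/n)n^{(\eta-\delta)/2}$.

*Case $j\ge4$, $k\ge5$.* Apply the Cauchy–Schwarz inequality to the two colours of (S.5). The bounds on $p_I$ and $p_{I^c}$ give $\|b'\|_{\mathcal P}\le\Lambda w^{(k-j)/2}$. Hence
$$\tau\le\frac mn\,n^{\eta-\gamma(j-4)/2-\delta(k-j)/2}\le\frac mn\,n^{-\eta}.$$

Centring $b'$ and $b''$ concludes the proof. ∎

S.4. *Proof of Proposition 2.3.* Multiplicative constants $C$ may depend on $k$. The constants in exponents will not.

*Step 1: local bad events.* Fix an integer $J\ge L/\delta+2$ and put $W=2J+1$. Write $p(\cdot\mid\cdot)$ for conditional densities. Let $D_i$ be the event that one of the following holds, omitting those that involve an index smaller than $1$:

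- (a) $p(X_i\mid Y_{i-1})>n^{1-\delta/2}$;
- (b) $p(X_i\mid Y_{i-2})>2$;
- (c) $p(X_{t+2},X_{t+4},\dots,X_{t+2J},X_{t+2J+1}\mid Y_t)>2$, where $t=i-W$.

We claim that $\mathbb P(D_i)\le Cn^{-\delta/2}$. For (a), use (S.2) backwards and Markov's inequality. For (b) and (c), use $\int_{\{p>2\}}p\le2\|p-1\|_1$. For (b), (A2) and (S.2) give $\|p-1\|_2\le n^{-\delta}$.

For (c), consider the density of $(Y_t,X_{t+2},\dots,X_{t+2J-2},Y_{t+2J})$. Expand each of its $J$ transitions as $\Pi+K^g$, where $g\ge2$. The term without $K$ equals $1$. By (A0), (A2) and (S.2), the term without $\Pi$ has $L^2$ norm at most $n^{L-\delta(J-1)}\le n^{-\delta}$.

Every other term is a tensor product over the runs of consecutive factors $K^g$. Each run has an end at which only the observation is recorded. Applying (S.2) from this end, starting with $\rho=1$, bounds its norm by $n^{-\delta}$. The density is thus within $2^Jn^{-\delta}$ of $1$ in $L^1$. Now apply the Markov kernel $Y_{t+2J}\mapsto(X_{t+2J},X_{t+2J+1})$. By (A3), it sends $\tilde\mu$ to a density within $n^{-\delta}$ of $1$. This proves the claim.

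The event $D_i$ depends only on the window $[i-W,i]$. Any $F\subset[k]$ contains at least $|F|/(W+g_0)$ indices that are $W+g_0$ apart. So (2.1) gives, for $D_F=\bigcap_{i\in F}D_i$,
$$\mathbb P(D_F)\le Cn^{-c_0|F|},\qquad c_0=\frac{\delta}{2(W+g_0)}.\tag{S.6}$$
Fix an integer $d\ge(2L+3)/c_0$. Let $G$ be the event that at most $d$ of the $D_i$ occur. Then $\mathbb E[\omega1_{G^c}]\le Cn^{-3}$.

We split $p_{S,\omega}^\circ$ according to $G$ and $G^c$. It is enough to prove
$$\Big|\mathbb E\Big[\omega1_G\prod_{B\in\mathcal P}f_B\Big]\Big|\le Cn^{C'-c'k}\,n^{(k-j)/2},\qquad j=|\mathcal P|,\tag{S.7}$$
for centred $f_B$ with $\|f_B\|_2\le1$, and with $C',c'>0$ independent of $k$. We then take $\ell\ge(C'+3)/c'$.

*Step 2: two domination bounds.* For $I\subset[k]$ and $f\ge0$,
$$\mathbb E[1_Gf(X_I)]\le Cn^{Ld+(1-\delta/2)e(I)}\|f\|_1.\tag{S.8}$$
Indeed, bound $1_G$ by $\sum_{|F|\le d}\prod_{i\in I\setminus F}1_{D_i^c}$, and integrate the variables $X_i$, $i\in I$, from right to left. If $i\in F$, use the density bound $n^L$. Otherwise, condition on the past up to $i-1$ and use the failure of (a) when $i-1\in I$. When $i-1\notin I$, condition up to $i-2$ and use the failure of (b). The leftmost variable is uniform.

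Let $I_1,\dots,I_W$ be the traces on $[k]$ of the translates of $\{2,4,\dots,2J,2J+1\}+W\mathbb Z$. Each index belongs to exactly $J+1$ of them. For $E\subset[k]$ and $f\ge0$,
$$\mathbb E[1_Gf(X_{I_s\cup E})]\le Cn^{LW(d+|E|+2)}\|f\|_1.\tag{S.9}$$
The proof is the same, one period at a time, using the failure of (c). The crude bound $n^{LW}$ is used for the first and last periods, and for those meeting $E\cup F$.

*Step 3: proof of (S.7).* Choose positive constants $c_3$, then $\kappa$ and $c_2$, then $c_1$, such that
$$(2L+1)(W+1)c_3\le\frac\delta8,\qquad\kappa+(4L+2)c_2\le\min\Big(\frac\delta8,\frac{c_0c_3}4\Big),\qquad c_1\le\frac{\kappa c_2}{4LW^2}.$$

If $k-j\ge c_1k$, then (S.5), (S.8) and the Cauchy–Schwarz inequality bound the left side of (S.7) by $Cn^{2L+Ld-\delta c_1k/4}n^{(k-j)/2}$, as required.

Otherwise, the union $E$ of the blocks that are not singletons has at most $2c_1k$ elements. Let $f_E$ be the product of their test functions. For $i\notin E$, write $f_{\{i\}}=\phi_i^\flat+\phi_i^\sharp$, where the two terms are the centred versions of the parts of $f_{\{i\}}$ of modulus at most $n^\kappa$ and larger than $n^\kappa$. Both have $L^2$ norm at most $1$. With $q=W/(J+1)<2$,
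$$\|\phi_i^\flat\|_\infty\le2n^\kappa,\qquad\|\phi_i^\sharp\|_q\le2n^{-\kappa/W}.$$
Expand the product, and consider one term $f_E\prod_{i\notin E}\phi_i$.

*At least $c_2k$ factors of type $\sharp$.* Write
$$|f_E|\prod_{i\notin E}|\phi_i|=\prod_{s=1}^W\Big(|f_E|\prod_{i\in I_s\setminus E}|\phi_i|^q\Big)^{1/W}.$$
By Hölder's inequality and (S.9), the term contributes at most
$$Cn^{2L+LW(d+2c_1k+2)}\prod_{i\notin E}\|\phi_i\|_q\le Cn^{2L+LW(d+2)-\kappa c_2k/(2W)}.$$

*Fewer than $c_2k$ factors of type $\sharp$.* Merge them with $f_E$ into one function $f$ of the variables in a set $E'$. Then $|E'|\le2c_2k$ and $\|f\|_2\le1$. The indicator $1_G$ is a linear combination of the $1_{D_F}$ with coefficients bounded by $C$. So it suffices to bound
$$M_F=\mathbb E\Big[\omega1_{D_F}f\prod_{i\notin E'}\phi_i^\flat(X_i)\Big].$$

If $|F|\ge c_3k$, we use the Cauchy–Schwarz inequality, (S.6) and $\mathbb Ef^2\le n^{L|E'|}$:
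$$|M_F|\le Cn^{2L+\kappa k+Lc_2k-c_0c_3k/2}\le Cn^{2L-c_0c_3k/4}.$$

If $|F|<c_3k$, let $R$ be the union of $E'$, of $\{1,k\}$ and of the windows of $F$. Then $|R|\le2c_2k+2+(W+1)c_3k$. For centred $\phi$ we have $\Pi\phi\Pi=0$, so (A3) and (A4) give
$$\|P^g\phi P^{g'}\|_{L^2\to L^2}\le3n^{-\delta}\|\phi\|_\infty.$$
Integrate out the hidden states outside $R$. A gap of $R$ with $r$ inner indices produces the kernel of an alternating product of $r+1$ transitions and $r$ functions $\phi_i^\flat$. Bound the two outer transition densities by $n^L$, and group the inner transitions in consecutive pairs. The kernel is then bounded pointwise by $Cn^{2L+\kappa r-\delta(r-2)/2}$. Since $\|f\|_1\le1$,
$$|M_F|\le Cn^{2L+\kappa k+(2L+1)|R|-\delta k/2}\le Cn^{6L+2-\delta k/4}.$$
This proves (S.7) in all cases. ∎

S.5. *Proof of Theorem 2.1.* We may assume $n$ large. The Hoeffding decomposition of the joint density is $\sum_{S\subset[n]}p_S^\circ(x_S)$. Therefore
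$$2\,\mathrm{TV}_n\le\sum_{S\ne\emptyset}t_S,\qquad t_S=\|\mathrm{Sym}_n(p_S^\circ\otimes1)\|_1.$$

Suppose that $S$ is cut into consecutive pieces $S_1,\dots,S_m$ of fewer than $2\ell$ elements. Between two pieces, factor one transition as $P'P''$, and call $z_j$ the intermediate state. This gives
$$p_S^\circ=\int\bigotimes_jp_{S_j,\omega_j^z}^\circ\ \mathrm d\tilde\mu^{\otimes(m-1)}(z).$$
Here $\omega_j^z\le n^{2L}$ is the product of the densities joining $S_j$ to $z_{j-1}$ and to $z_j$, a missing factor being $1$. Proposition 2.1 yields
$$t_S\le C^m\sup_z\prod_jN_m(p^\circ_{S_j,\omega_j^z}).\tag{S.10}$$
Let $\gamma=1/(4\ell)$.

If $s=|S|>n^{1-\gamma}$, take all pieces of size in $[\ell,2\ell)$. As $N_m\le N_n$, Proposition 2.3 gives $t_S\le n^{-m}\le n^{-2\gamma s}$. There are at most $(en/s)^s\le(en^\gamma)^s$ such sets of size $s$. Their total contribution is at most $\sum_{s\ge1}(en^{-\gamma})^s$.

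If $|S|\le n^{1-\gamma}$, first cut $S$ at every gap larger than $2g_0$, placing the intermediate state in the middle of the gap. Then cut each cluster of at least $\ell$ elements into pieces of size in $[\ell,2\ell)$, to which Proposition 2.3 applies. For the other clusters, (2.1) gives $\omega_j^z=1+O(n^{-3})$. Proposition 2.2 then applies up to an $L^1$ error $O(n^{-3})$. Every factor in (S.10) is thus at most $C(m/n)n^{-\eta}$.

A piece is determined by its first element and one of boundedly many shapes. So at most $C^m\binom nm$ sets have $m$ pieces, and their total contribution is at most
$$\sum_{m\ge1}\Big(\frac{en}m\Big)^m\Big(C\frac mnn^{-\eta}\Big)^m=O(n^{-\eta}).\qquad∎$$

S.6. *Tools on the unit tangent bundle.* In Sections S.6 to S.8, $\|\cdot\|$ is the $L^2$ norm. Write $R(g)f(y)=f(yg)$ and $\Phi_t=R(a_t)$. The matrices
$$H=\begin{pmatrix}1/2&0\\0&-1/2\end{pmatrix},\qquad U=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad V=\begin{pmatrix}0&0\\1&0\end{pmatrix}$$
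act as skew-adjoint vector fields, with $U\Phi_t=e^{-t}\Phi_tU$ and $V\Phi_t=e^t\Phi_tV$. The field $\Theta=U-V$ rotates the fibres. The Casimir operator $\Omega=H^2+H+VU$ commutes with $R$, and equals the Laplacian $\Delta$ on functions on $\mathscr X$.

The mean-zero functions in $L^2(\mathscr Y)$ form an orthogonal sum of eigenspaces of $-\Omega$. Each eigenvalue $\lambda$ is a positive eigenvalue of $-\Delta$, or equals $-k(k-1)$ for an integer $k\ge1$ (Lang, 1975). For $r=1,2,4,\dots$, let $\mathcal H_r$ be the sum of the eigenspaces with $r^2\le1+|\lambda|<4r^2$.

*Mollifiers.* A mollifier is an operator $A=\int\psi(\xi)R(\exp\epsilon\xi)\,\mathrm d\xi$, with $\psi$ in a bounded subset of $C_c^\infty(\mathfrak{sl}_2(\mathbb R))$. It is bounded on $L^2$ and has a kernel of size $O(\epsilon^{-3})$. Integration by parts and changes of variable show that
$$A^*,\quad\epsilon ZA,\quad\epsilon AZ,\quad R(g)A,\quad AR(g)$$
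are mollifiers, for fixed $Z\in\mathfrak{sl}_2(\mathbb R)$ and $g=\exp O(\epsilon)$. So is the commutator $[Z,A]$, whose profile is $-\mathrm d\psi_\xi([Z,\xi])$. Applying this to $\epsilon^2A\Omega$ gives
$$A=(\epsilon r)^{-2}\tilde A\,(r^2\Omega^{-1})\quad\text{on }\mathcal H_r,\ r\ge2,\tag{S.11}$$
with $\tilde A$ a mollifier. Hence the bounds below on $\mathcal H_r$ improve by a factor $(\epsilon r)^{-2}$ when $r>1/\epsilon$.

The sampler has $P=A\Phi_TA$ with $A$ a mollifier, which gives (A0). Conjugation by the half-turn of the fibres puts $P^*$ in the same form, so it suffices to treat $P$. Any $b=\exp O(\epsilon)$ equals $e^{xV}a_\tau e^{x'U}$ with $x,\tau,x'=O(\epsilon)$, and then
$$a_s\,b\,a_t=e^{xe^{-s}V}a_{s+t}\,a_\tau e^{x'e^{-t}U}.$$
By induction, for fixed $g$, the operator $P^g$ is an average of operators $A\Phi_{gT}A'$ with $A,A'$ mollifiers.

The next lemma uses the differential equation method of Ratner (1987), keeping track of the spectral parameter.

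LEMMA S.1. *Let $f\in\mathcal H_r$ and $g$ be smooth, $\rho,\rho'>0$, and $v=\rho\rho'e^{-t}$. Then*
$$|\langle\Phi_tf,g\rangle|+\frac{|\langle H\Phi_tf,g\rangle|}{r+\sqrt v}\le C_\sigma\min\Big(1,\frac vr\Big)^\sigma\Big(\|f\|+\frac{\|Uf\|}\rho\Big)\Big(\|g\|+\frac{\|Vg\|}{\rho'}\Big).$$
*This holds for all $r$ with some $\sigma=\sigma_0(\mathscr X)\in(0,1/2)$, and for $r\ge2$ with any $\sigma\in(0,1/2)$.*

*Proof.* By orthogonality and the Cauchy–Schwarz inequality, we may assume that $f,g$ lie in one eigenspace and that both brackets equal $1$. The function $c(s)=\langle\Phi_sf,g\rangle$ satisfies $|c|\le1$ and
$$c''+c'+\lambda c=e^{-s}\langle\Phi_sUf,Vg\rangle=:E(s),\qquad|E(s)|\le ve^{t-s}.$$
For $s\ge0$ this gives $c'(t+s)=e^{-s}c'(t)+O(s(r^2+v))$. Integrating over $0\le s\le(r+\sqrt v)^{-1}$ yields $|c'(t)|\le C(r+\sqrt v)$. This settles the case $v\ge r$.

If $v<r$, move the origin of time to $t-\log(r/v)$. Then $|c(0)|\le1$, $|c'(0)|\le Cr$ and $|E(s)|\le re^{-s}$. We must show that $|c(s)|+|c'(s)|/r\le Ce^{-\sigma s}$ for $s\ge0$.

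For $\lambda>0$, the fundamental solution is $y(s)=e^{-s/2}\sin(\nu s)/\nu$, where $\nu^2=\lambda-1/4$. It satisfies $r|y|+|y'|\le Ce^{-\sigma s}$ for the stated values of $\sigma$, since only finitely many eigenvalues lie in $(0,1/4)$. Duhamel's formula concludes.

For $\lambda=-k(k-1)$, the function $z=c'+kc$ solves $z'-(k-1)z=E$. It tends to $0$ at $+\infty$, because the geodesic flow is mixing. Hence $|z(s)|\le re^{-s}/k\le Ce^{-s}$. Solving $c'+kc=z$ gives $|c|+|c'|/r\le C(1+s)e^{-s}$. ∎

In particular $\|K^g\|\le C(\epsilon^{-2}e^{-gT})^{\sigma_0}$ for fixed $g$. Together with (A0), this gives (2.1) and proves part 1 of Proposition 3.1.

LEMMA S.2. *For smooth $h,F,F'$ and $\rho\ge1$,*
$$\|h\|_*^2\le C\rho\sum_{i,j\in\{0,1\}}\rho^{-2i}\|H^iU^jh\|^2,\tag{S.12}$$
$$\|FF'\|_{4/3}\le C(\|F\|+\|UF\|)(\|F'\|+\|VF'\|).\tag{S.13}$$

*Proof.* For (S.12), use the Iwasawa coordinates $(y,s,t)\mapsto ye^{sU}a_t$, with $y$ in a given fibre and $s,t\in[0,1]$. This map has bounded multiplicity and a Jacobian bounded above and below, uniformly in the fibre. In these coordinates $\partial_t=H$ and $\partial_s=e^{-t}U$. Apply the one-dimensional Sobolev inequality in $s\in[0,1]$ and in $t\in[0,1/\rho]$.

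For (S.13), work in finitely many charts $g\mapsto y_0g$, with $g=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ near the identity. The orbits of $U$ are the level sets of the first column, and those of $V$ are the level sets of the second. By the Sobolev inequality along these orbits, $|F|\le F_1(a,c)$ and $|F'|\le F_2(b,d)$, where the $L^2(\mathbb R^2)$ norms of $F_1,F_2$ are controlled by the two brackets.

For fixed $(b,d)$, the first column runs along the line $ad-bc=1$, and $(b,d)$ is a smooth coordinate on the space of lines. The planar Radon transform is bounded from $L^{3/2}$ to $L^3$ (Oberlin and Stein, 1982). Thus
$$\int|FF'|^{4/3}\le C\|F_1^{4/3}\|_{3/2}\|F_2^{4/3}\|_{3/2}=C\|F_1\|_2^{4/3}\|F_2\|_2^{4/3}.\qquad∎$$

Fässler and Pinamonti (2022) use the Radon transform in the same way on the Heisenberg group.

S.7. *Proof of the fibre estimates in Proposition 3.1.* From now on $\beta>\alpha$, so that $e^{-T}\le\epsilon$ and $\theta$ is a negative power of $n$.

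*General functions.* Let $t\in\{T,2T\}$, $v=\epsilon^{-2}e^{-t}$, $f\in\mathcal H_r$ and $h=A\Phi_tA'f$. Then
$$Uh=[U,A]\Phi_tA'f+A\Phi_t(e^{-t}UA')f,\qquad Hh=[H,A]\Phi_tA'f+AH\Phi_tA'f.\tag{S.14}$$
Both terms of $Uh$ have the same form as $h$. Apply Lemma S.1 with $\rho=\rho'=1/\epsilon$, and (S.12) with $\rho=r+\sqrt v$:
$$\|h\|_*^2\le C(r+\sqrt v)\min(1,v/r)^{2\sigma}\|f\|^2.$$
The factor on the right is at most $Cv$ if $r\le v$, and at most $Cr(v/r)^{2\sigma}$ otherwise. Sum over $r$, using (S.11) and taking $\sigma$ arbitrarily close to $1/2$ for $r\ge2$. For every mean-zero $f$ we obtain
$$\|A\Phi_tA'f\|_*^2\le n^{o(1)}\max(v,v^{2\sigma_0})\|f\|^2.$$
For $t=T$ we have $v=u$, which gives the stated bound on $P$. For $t=2T$ we have $v=\theta^2$, which gives (A2).

*Functions on $\mathscr X$.* Write the last noise as $e^{xV}a_\tau$ times a rotation. This shows that $P\phi$ is an average of functions $h=A\Phi_T\phi$. Since $U\phi=V\phi$, we have
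$$U\Phi_T\phi=(1-e^{2T})^{-1}\Theta\Phi_T\phi.$$
So, for $i,j\in\{0,1\}$, $H^iU^jh$ is a sum of terms $\tilde AH^{i'}\Phi_T\phi$, with $i'\le i$ and $\tilde A$ a mollifier.

If $\phi\in\mathcal H_1$, Lemma S.1 with $\rho=1$ and $\rho'=1/\epsilon$, together with (S.12), gives $\|h\|_*\le C\theta^{\sigma_0}\|\phi\|$.

Now let $\phi\in\mathcal H_r$, $r\ge2$, be a unit eigenfunction with eigenvalue $\lambda=1/4+\nu^2$. Let $c_m(t)\in L^2(\mathscr Y)$ be the $m$-th Fourier mode of $\Phi_t\phi$ along the fibres. Writing the eigenvalue equation in polar coordinates shows that $y_m=\sqrt{\sinh t}\,c_m$ solves
$$y_m''+q_my_m=0,\qquad q_m(t)=\nu^2-\frac{m^2-1/4}{\sinh^2t}.\tag{S.15}$$
Let $N\ge1$ and $\sinh t_1=2(1+N/\nu)$. For $|m|\le N$ and $t\ge t_1$, the function $q_m$ is monotone with values in $[3\nu^2/4,5\nu^2/4]$. The energy $\|y_m'\|^2+q_m\|y_m\|^2$ has derivative $q_m'\|y_m\|^2$. It therefore changes by a bounded factor on $[t_1,\infty)$, where it is comparable to $e^t(\|c_m'\|^2+r^2\|c_m\|^2)$.

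At every time, $\sum_m(\|c_m\|^2+r^{-2}\|c_m'\|^2)=1+r^{-2}\|H\phi\|^2\le C$. Hence
$$\sum_{|m|\le N}\big(\|c_m(T)\|^2+r^{-2}\|c_m'(T)\|^2\big)\le Ce^{-T}(1+N/r),$$
the bound being trivial if $T\le t_1$. On the modes $|m|>N/2$, a mollifier has norm at most $C/(\epsilon N)$, because $\epsilon\tilde A\Theta$ is bounded. Summing over $N=2^l/\epsilon$, $l\ge0$, gives
$$\|\tilde A\Phi_T\phi\|^2+r^{-2}\|\tilde AH\Phi_T\phi\|^2\le Ce^{-T}\Big(1+\frac1{\epsilon r}\Big)\|\phi\|^2.$$
By orthogonality this holds for every function on $\mathscr X$ in $\mathcal H_r$. Then (S.12) with $\rho=r$ gives $\|h\|_*^2\le C\theta(1+\epsilon r)\|\phi\|^2$. Summing over $r$ with (S.11), we get $\|K\phi\|_*\le n^{o(1)}\theta^{\sigma_0}\|\phi\|$. This is (A3).

We also record the classical bound on the spherical function $\varphi_\lambda$, defined by $c_0(t)=\varphi_\lambda(t)\phi$:
$$|\varphi_\lambda(t)|\le C\lambda^{-1/4}(\sinh|t|)^{-1/2}\qquad(\lambda\ge3).\tag{S.16}$$
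It is trivial for $|t|\le1/\nu$, since $|\varphi_\lambda|\le1$. For larger $t$, the energy in (S.15) with $m=0$ is nonincreasing, and is $O(\nu)$ at $t=1/\nu$.

S.8. *Proof of (A4).* Let $\|\phi\|_\infty\le1$. Take real unit vectors $f\in\mathcal H_r$ and $f'\in\mathcal H_{r'}$, and put $F=Kf$, $F'=K^*f'$. By (S.11), the blocks with $r>\epsilon^{-2}$ or $r'>\epsilon^{-2}$ contribute $O(\epsilon^2)$ to the operator norm. There remain $O(\log^2n)$ pairs $(r,r')$. It suffices to prove
$$\Big|\int\phi FF'\,\mathrm d\tilde\mu\Big|\le C(\theta^{\sigma_0/2}+\theta^{1/64}).\tag{S.17}$$
By time reversal we may assume $r'\le r$.

By (S.14), the norms $\|F\|,\|UF\|,\|F'\|,\|VF'\|$ are bounded. For $\zeta\ge1$, Lemma S.1 with $\rho=1/\epsilon$ and $\rho'=\zeta$ gives
$$|\langle F,g\rangle|+\frac{|\langle HF,g\rangle|}{r+\sqrt\zeta}\le C\min\Big(1,\frac{\theta\zeta}r\Big)^{\sigma_0}\Big(\|g\|+\frac{\|Vg\|}\zeta\Big).\tag{S.18}$$
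The same holds for $F'$, with $r'$ and $U$ in place of $r$ and $V$.

Put $\zeta_0=r\theta^{-1/2}$, and decompose $\phi=\phi_0+\sum_\zeta\phi_\zeta$ over $\zeta=2^l\zeta_0$, $l\ge0$, where
$$\phi_0=e^{\Delta/\zeta_0^2}\phi,\qquad\phi_\zeta=\big(e^{\Delta/(4\zeta^2)}-e^{\Delta/\zeta^2}\big)\phi.$$
The heat semigroup satisfies $\|\nabla e^{s\Delta}\phi\|_\infty\le Cs^{-1/2}$ for $s\le1$. So (S.18), with $g=\phi_0F'$ and $\zeta=\zeta_0$, bounds the contribution of $\phi_0$ by $C\theta^{\sigma_0/2}$.

For $\phi_\zeta$ we average along the flow, as in the velocity averaging lemmas of Golse, Lions, Perthame and Sentis (1988). Let $\tau=\zeta^{-1}(\zeta/r)^{1/4}\le1$. Then $\phi_\zeta=h_2-Hh_1$, with
$$h_1=\frac1\tau\int_0^\tau(\tau-t)\Phi_t\phi_\zeta\,\mathrm dt,\qquad h_2=\frac1\tau\int_0^\tau\Phi_t\phi_\zeta\,\mathrm dt.$$
We have $|h_1|\le C\tau$ and $|Uh_1|+|Vh_1|\le C\tau\zeta$. Integration by parts and (S.18) give
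$$\Big|\int(Hh_1)FF'\Big|\le|\langle HF,h_1F'\rangle|+|\langle HF',h_1F\rangle|\le C\tau(r+\sqrt\zeta)\le C(\zeta/r)^{-1/4}.$$
Next, expand $\phi$ in eigenfunctions. The multiplier defining $\phi_\zeta$ is at most $\min(1,\lambda/\zeta^2)$. The bound (S.16) extends trivially to $0<\lambda<3$ when $|t|\le1$. Hence
$$\|h_2\|^2\le C\sup_{\lambda>0}\ \min(1,\lambda/\zeta^2)^2(\tau\sqrt\lambda)^{-1/2}\le C(\tau\zeta)^{-1/2}.$$
Since $|h_2|\le2$, we get $\|h_2\|_4\le C(\zeta/r)^{-1/32}$. By (S.13), the same bound holds for $|\int h_2FF'|$. Summing over $\zeta$ proves (S.17) and completes the proof of Proposition 3.1. ∎

S.9. *Proofs of Propositions 4.1 and 4.2.*

*The tour test.* Lift a tour to $\mathbb H^2$, with its first vertex in a fundamental domain. The second vertex lies in an annulus of area at most $C\epsilon e^T$. Given two consecutive vertices, the next one lies in a polar rectangle of radial and angular widths $O(\epsilon)$, at radius $T$. Its area is at most $C\epsilon^2e^T=C/u$. Projection to $\mathscr X^n$ does not increase volume, so the set of tours has measure at most
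$$\epsilon^{-1}(C/u)^{n-1}.$$
The factor $Cu$ in the statement of Proposition 4.1 must be read as $C/u$, which is the bound proved here. Likewise, in the justification of Corollary 4.1, it is $1/u=n^{\beta-2\alpha}$ that tends to $0$. The conclusions of both statements are unchanged.

There are $n!\le n^{n-1}$ orderings. The type I error is thus at most $n^\alpha(Cn^{1+\beta-2\alpha})^{n-1}$, which tends to $0$ when $\beta<2\alpha-1$. The type II error is zero. ∎

*The pair test.* Let $\psi=\mathcal N-\bar{\mathcal N}$. This kernel is centred in each variable, and $\bar{\mathcal N}\to0$ because $\beta<\alpha$. On a nonconstant eigenfunction of eigenvalue $\lambda$, it acts by the Selberg transform (Iwaniec, 2002)
$$\hat\psi(\lambda)=\frac{2\pi}{\mathrm{Area}(\mathscr X)}\int\chi\Big(\frac{t-T}\epsilon\Big)\varphi_\lambda(t)\sinh t\,\mathrm dt.$$
We always have $|\hat\psi|\le\bar{\mathcal N}$. For $\lambda\ge3$, use (S.16), either directly or after moving the Laplacian onto the cutoff:
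$$|\hat\psi(\lambda)|\le C\bar{\mathcal N}e^{-T/2}\lambda^{-1/4}\min\big(1,(\epsilon^2\lambda)^{-1}\big).$$
By Weyl's law there are $O(x)$ eigenvalues below $x\ge1$. Hence
$$\|\psi\|_2^2\le C\bar{\mathcal N}^2(1+e^{-T}/\epsilon)\le C\bar{\mathcal N}.$$
Under the null hypothesis, the statistic is centred with variance $\binom n2\|\psi\|_2^2=o(n^2)$. The type I error tends to $0$.

Under the sampler, $\mathcal N(X_i,X_{i+1})\ge1$. The pairs with $j-i<g_0$ therefore contribute at least $n-1-g_0n\bar{\mathcal N}=n(1-o(1))$. Let $\Sigma$ be the sum over the other pairs. By (2.1) and the Cauchy–Schwarz inequality, each term $\mathbb E[\psi(X_i,X_j)\psi(X_{i'},X_{j'})]$ of $\mathbb E\Sigma^2$ is at most $2\|\psi\|_2^2$.

All but $O(n^2)$ of these terms contain an index at distance at least $g_0$ from the other three. By (2.1), the conditional density of that point given the others is $1+O(n^{-3})$. Since $\psi$ is centred and $\int|\psi(x,\cdot)|\,\mathrm d\mu_0\le2\bar{\mathcal N}$, such a term is $O(n^{-3})$. Thus
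$$\mathbb E\Sigma^2\le Cn^2\bar{\mathcal N}+Cn=o(n^2),$$
and the test rejects with probability tending to $1$. ∎
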